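\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\AIG}{\mathrm{AIG}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\rew}{\mathrm{rew}}

\title{A Short Proof of Asymptotic Value Equivalence \\ with Unobserved Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{swamy2022sequence}, which bounds the long-run performance gap between a history-based learner and an expert who sees a hidden context. Its original proof handles three families of algorithms separately, and for each one carries the error of identifying the context through a sum over the episode. We give a self-contained proof that consists of one telescoping sum and one burn-in time. The idea is to let time go to infinity before maximizing over discriminators. In that order, a moment and its observable counterpart have the same payoff, so the on-policy bounds need no identification error terms and come out in a stronger form. We also show by example that the printed statement needs two corrections: a factor of two in its normalization, and an identifiability assumption phrased the way its proof uses it. The constants we obtain are optimal.
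\end{abstract}

\section{Introduction}

An imitation learning (IL) agent that cannot see everything its teacher sees will make mistakes at the start of an episode. Whether these mistakes matter in the long run depends on which errors it was trained to control. \citet[Theorem 5.4]{swamy2022sequence} make this precise for Contextual Markov Decision Processes (CMDPs). For two families of on-policy methods, they bound the time-averaged gap to the expert by the \textit{limiting} moment-matching error. For off-policy methods, they bound it by the \textit{sum} of all errors.

Their proof goes through the three families in turn. Each case expands the gap over timesteps, takes a supremum over pairs of context-dependent and observable moments, and splits the result into a matching error and an identification error. The two on-policy cases then leave four sequences whose time averages must be controlled.

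Most of this bookkeeping comes from introducing the observable moments before taking the limit. We observe that \textbf{\textit{for on-policy methods, the long-run gap is at most the best limiting payoff of a fixed moment, and this payoff does not change when the moment is replaced by its observable counterpart.}} The hidden context therefore plays no role until the last line of the argument.

This note contributes the following:
\begin{enumerate}
    \item We prove all three bounds from the definitions, with one argument for both on-policy families and no appeal to earlier results on imitation or reinforcement learning.
    \item We obtain the on-policy bounds with the supremum over discriminators outside the limit, and we need identifiability only one moment at a time.
    \item We correct the normalization and the identifiability assumption of the printed statement, and give examples showing that it is false without these corrections.
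\end{enumerate}

We first place the argument among earlier ones.

\section{Related Work}

The division of IL algorithms into reward, on-$Q$ and off-$Q$ moment matchers is due to \citet{swamy2021moments}, who prove finite-horizon bounds for fully observed problems. \citet{swamy2022sequence} extend this framework to hidden contexts and long horizons. Theirs is the closest work to ours, and it contains the only earlier proof of the theorem that we know of.

Later work pursues related but different guarantees. \citet{vuorio2022} study when the interventional policy can be identified from demonstrations. \citet{shao2025} allow more general confounding and prove a gap bound for an offline method that is quadratic in the horizon. \citet{foster2024} control the gap by the Hellinger distance between trajectory distributions. \citet{viano2026} give an efficient on-$Q$ algorithm, starting from a finite-horizon bound with a supremum at every timestep. These guarantees are not stated in terms of limiting moment-matching errors.

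Our tools are all classical. The identity we start from is the Performance Difference Lemma of \citet{kakade2002}. We prove it by switching policies mid-episode, as \citet{ross2014} do; a version for non-Markovian processes appears in \citet{cheng2020}. Passing from pointwise to uniform bounds through a finite net is the argument familiar from the Arzel\`a--Ascoli theorem. Discarding a finite prefix of an average is the usual Ces\`aro argument, which \citet{swamy2022sequence} also use. What we contribute is an order for these steps that makes the rest of the original proof unnecessary.

\section{Moment Matching with a Hidden Context}

\subsection{The Average Imitation Gap}

In a CMDP, a context $c$ is drawn once per episode and affects both the transitions and the reward $r(s,a,c)\in[-1,1]$. The expert draws $a_t\sim\pi^E(s_t,c)$. The learner draws $a_t\sim\pi(h_t)$, where $h_t=(s_1,a_1,\dots,s_t)$. We fix both policies and let the horizon $T$ grow. All functions are measurable, and expectations over trajectories $\tau$ include the draw of $c$.

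For a policy $\nu$, let $J_T(\nu)$ be its expected total reward over $T$ steps. Let $Q^\nu_{t,T}(h_t,a,c)$ be the expected reward over steps $t,\dots,T$ when $a$ is played after $h_t$ in context $c$ and $\nu$ acts from then on. For the expert, this depends on $h_t$ only through $s_t$.

\begin{definition}[Average Imitation Gap]
$\AIG(\pi,T)=\frac1T\big(J_T(\pi^E)-J_T(\pi)\big)$.
\end{definition}

\subsection{Three Kinds of Moments}

A \textit{moment} is a bounded function $f(h,a,c)$, and it is \textit{observable} if it ignores $c$. Each family of algorithms uses moments to compare the learner with the expert. The corresponding payoffs at time $t$ are linear in $f$:
\begin{align}
D^{\on}_t f &= \E_{\tau\sim\pi}\big[f(h_t,a_t,c)-\E_{a\sim\pi^E(s_t,c)}[f(h_t,a,c)]\big],\\
D^{\off}_t f &= \E_{\tau\sim\pi^E}\big[f(h_t,a_t,c)-\E_{a\sim\pi(h_t)}[f(h_t,a,c)]\big],\\
D^{\rew}_t f &= \E_{\tau\sim\pi}[f(h_t,a_t,c)]-\E_{\tau\sim\pi^E}[f(h_t,a_t,c)].
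\end{align}

Following \citet{swamy2022sequence}, let $\F_r$ and $\F_{Q_E}$ be classes of moments $f(s,a,c)$ that are closed under negation and span finite-dimensional spaces. We will not need their further assumptions of convexity and compactness. The class $\F_r$ contains $r$, and its members take values in $[-1,1]$. The class $\F_{Q_E}$ contains the expert's $Q$-functions $Q^{\pi^E}_{t,T}$ for all $t\le T$ and all $T$, and its \textit{recoverability constant}
\begin{equation}
H=\sup_{f\in\F_{Q_E}}\ \sup_{s,a,c}\ \big|f(s,a,c)-\E_{a'\sim\pi^E(s,c)}[f(s,a',c)]\big|
\end{equation}
is positive and finite. Thus $|D^{\rew}_tf|\le 2$ on $\F_r$ and $|D^{\on}_tf|\le H$ on $\F_{Q_E}$.

A discriminator has access only to classes $\tF_{Q_E}$, $\tF_Q$ and $\tF_r$ of observable moments. With the original normalization, the matching errors are
\begin{equation}\label{eq:errors}
\epsilon_{\on}(t)=\sup_{\tf\in\tF_{Q_E}}\frac{D^{\on}_t\tf}{2H},\qquad
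\epsilon_{\off}(t)=\sup_{\tf\in\tF_{Q}}\frac{D^{\off}_t\tf}{2T},\qquad
\epsilon_{\rew}(t)=\sup_{\tf\in\tF_{r}}D^{\rew}_t\tf .
\end{equation}
We write $\epsilon_{\on}(\infty)$ and $\epsilon_{\rew}(\infty)$ for the $\limsup$ of the first and last as $t\to\infty$.

\begin{assumption}[Asymptotic Moment Identifiability]\label{asmp:id}
Every $f\in\F_{Q_E}$ has a counterpart $\tf\in\tF_{Q_E}$ with $\lim_{t\to\infty}D^{\on}_t(f-\tf)=0$. Every $f\in\F_r$ has a counterpart $\tf\in\tF_r$ with $\lim_{t\to\infty}D^{\rew}_t(f-\tf)=0$.
\end{assumption}

For instance, it suffices that $\E[\sup_a|f(s_t,a,c)-\tf(h_t,a)|]\to0$ under both $\pi$ and $\pi^E$.

The off-policy bound pays for identification errors explicitly, so it needs no such assumption. Given any counterparts $\tilde Q_{t,T}\in\tF_Q$ of the learner's $Q$-functions, set
\begin{equation}\label{eq:sigma}
\delta_{\off}(t)=\frac{D^{\off}_t(Q^\pi_{t,T}-\tilde Q_{t,T})}{2T},\qquad
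\Sigma_{\off}(\infty)=\limsup_{T\to\infty}\sum_{t=1}^T\big(\epsilon_{\off}(t)+\delta_{\off}(t)\big).
\end{equation}
Here $\tF_Q$, $\epsilon_{\off}$ and $\delta_{\off}$ may depend on $T$. The original $\delta_{\off}$ is a worst case over a class that contains $Q^\pi$, which can only increase $\Sigma_{\off}(\infty)$.

\section{A Short Route to Asymptotic Value Equivalence}

\subsection{Taking the Limit First}

With this notation, the theorem reads as follows.

\begin{theorem}[{cf.\ \citealp[Theorem 5.4]{swamy2022sequence}}]\label{thm:ave}
For every CMDP and every $\pi$,
\begin{equation}\label{eq:off}
\limsup_{T\to\infty}\AIG(\pi,T)\le 2\Sigma_{\off}(\infty).
\end{equation}
Under Assumption \ref{asmp:id}, we also have
\begin{align}
\limsup_{T\to\infty}\AIG(\pi,T)&\le\sup_{\tf\in\tF_{Q_E}}\limsup_{t\to\infty}D^{\on}_t\tf\ \le\ 2H\epsilon_{\on}(\infty),\label{eq:on}\\
\limsup_{T\to\infty}\AIG(\pi,T)&\le\sup_{\tf\in\tF_{r}}\limsup_{t\to\infty}D^{\rew}_t\tf\ \le\ \epsilon_{\rew}(\infty).\label{eq:rew}
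\end{align}
\end{theorem}

In words, a learner that eventually fools each fixed on-policy discriminator does at least as well as the expert on average. Inequality \eqref{eq:off} and the outer inequalities of \eqref{eq:on} and \eqref{eq:rew} are the three original bounds, with the factor of two explained in Section \ref{sec:corrections}. The middle terms are a strengthening, because there the discriminator cannot change its choice from one timestep to the next.

The proof, given in full in Appendix \ref{app:proofs}, has two steps. Handing control from one policy to the other writes the AIG as an average of $T$ payoffs, and \eqref{eq:off} can be read off from this. For the on-policy bounds, there is a burn-in time after which no moment earns much more than the best limiting payoff. That time does not depend on $T$, so the steps before it vanish from the average.

The proof takes the limit of one time average where the original takes four, and it has no suprema over pairs of moments. Finite dimensionality is used only to find a burn-in time common to all moments. The original proof skips this point by treating the convergence in the identifiability assumption as uniform. If we grant the same, the burn-in time comes for free.

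\begin{proposition}\label{prop:uniform}
If the convergence in Assumption \ref{asmp:id} is uniform in $f$, then the outer inequalities of \eqref{eq:on} and \eqref{eq:rew} hold for classes of any dimension.
\end{proposition}

This covers moment classes that grow with the horizon, since we can apply it to their union.

\subsection{Two Corrections to the Printed Statement}\label{sec:corrections}

Apart from writing $\limsup$ for limits that need not exist, we depart from the printed theorem in two ways.

\medskip
\noindent\textbf{Correction 1: A Factor of Two.} \citet{swamy2022sequence} state the bounds $H\epsilon_{\on}(\infty)$ and $\Sigma_{\off}(\infty)$. Their definitions divide the moments by $2H$ and $2T$, while their proof multiplies back by $H$ and $T$. If we divide by $H$ and $T$ in \eqref{eq:errors} and \eqref{eq:sigma}, Theorem \ref{thm:ave} gives their three inequalities exactly. If we keep their definitions, the factor is unavoidable.

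\begin{proposition}\label{prop:tight}
Each of \eqref{eq:off}, \eqref{eq:on} and \eqref{eq:rew} holds with equality on some fully observed problem with $\AIG(\pi,T)=1$ for all $T$.
\end{proposition}

\noindent\textbf{Correction 2: The Meaning of Identifiability.} Their Assumption 5.1 asks that for every $f$ and every $c$ there be an $\tf$ with
\begin{equation}\label{eq:printed}
\lim_{t\to\infty}\ \sup_{\nu,\,a}\ \E_{\tau\sim\nu}\big[f(s_t,a,c)-\tf(h_t,a)\,\big|\,c\big]=0,
\end{equation}
where $\nu$ ranges over the policy class and the expert. Their proof, however, uses one $\tf$ for all contexts and evaluates it at the actions the policies choose. Assumption \ref{asmp:id} is the condition used there, without the uniformity in $f$. The literal wording is not enough.

\begin{proposition}\label{prop:needed}
The AIG can have a positive limit while the relevant on-policy matching error is zero at every timestep, in each of the following situations:
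\begin{enumerate}
\item[(a)] Assumption \ref{asmp:id} is replaced by exact agreement of $f$ with a counterpart that depends on $c$.
\item[(b)] Assumption \ref{asmp:id} is replaced by \eqref{eq:printed}, even with a single context.
\item[(c)] Assumption \ref{asmp:id} holds non-uniformly, and $\F_{Q_E}$ is only a union of finite-dimensional classes, one for each horizon.
\end{enumerate}
\end{proposition}

In words, (a) and (b) show that the assumption has to be rephrased, and (c) shows that one cannot drop both the finite dimensionality of Theorem \ref{thm:ave} and the uniformity of Proposition \ref{prop:uniform}. Neither correction affects the contrast between limiting and summed errors that the theorem was meant to draw.

\section{Conclusion}

We derive the asymptotic value equivalence bounds for imitation with unobserved contexts from a telescoping sum and a burn-in time. Taking the limit in time first removes the identification errors from the on-policy analysis and lets one argument serve both on-policy families. It also shows that an on-policy learner only has to match each observable moment in the limit.

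\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:ave}]
\textbf{Handoff.} Fix $T$ and two policies $\mu,\nu$. Let $W_t$ be the expected total reward when $\mu$ chooses the first $t$ actions and $\nu$ chooses the rest, so that $W_0=J_T(\nu)$ and $W_T=J_T(\mu)$. The episodes defining $W_t$ and $W_{t-1}$ have the same law of $(h_t,c)$, hence the same expected reward before step $t$, and both follow $\nu$ after step $t$. Therefore
\[
W_t-W_{t-1}=\E_{\tau\sim\mu}\big[Q^\nu_{t,T}(h_t,a_t,c)-\E_{a\sim\nu}[Q^\nu_{t,T}(h_t,a,c)]\big].
\]
Summing over $t$ with $(\mu,\nu)=(\pi^E,\pi)$ and with $(\mu,\nu)=(\pi,\pi^E)$ gives the first two expressions below. The third is the definition of the AIG.
\begin{equation}\label{eq:handoff}
T\cdot\AIG(\pi,T)=\sum_{t=1}^TD^{\off}_tQ^\pi_{t,T}=\sum_{t=1}^TD^{\on}_t\big(-Q^{\pi^E}_{t,T}\big)=\sum_{t=1}^TD^{\rew}_t(-r).
\end{equation}
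By \eqref{eq:errors} and \eqref{eq:sigma}, $D^{\off}_tQ^\pi_{t,T}\le2T(\epsilon_{\off}(t)+\delta_{\off}(t))$, which proves \eqref{eq:off}.

\medskip
\noindent\textbf{Burn-in.} Let $(D,\F,B)$ be either $(D^{\on},\F_{Q_E},H)$ or $(D^{\rew},\F_r,2)$. Put $L=\sup_{f\in\F}\limsup_tD_tf$ and fix $\eta>0$. The sequences $(D_tf)_{t\ge1}$ with $f\in\F$ are bounded by $B$ and lie in a finite-dimensional subspace of $\ell^\infty$, so finitely many of them approximate all of them uniformly to within $\eta$. Each of these finitely many is eventually at most $L+\eta$. Hence there is an $m$ such that
\begin{equation}\label{eq:burnin}
D_tf\le L+2\eta\qquad\text{for all }t>m\text{ and all }f\in\F.
\end{equation}
The moments in the corresponding sum of \eqref{eq:handoff} belong to $\F$, so $T\cdot\AIG(\pi,T)\le mB+(T-m)(L+2\eta)$ for all $T\ge m$. As $\eta$ was arbitrary, $\limsup_T\AIG(\pi,T)\le L$.

By Assumption \ref{asmp:id}, each $f\in\F$ has a counterpart with $\limsup_tD_tf=\limsup_tD_t\tf$. This gives the first inequalities of \eqref{eq:on} and \eqref{eq:rew}, and the second ones are immediate from \eqref{eq:errors}.
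\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Take $L$ to be $2H\epsilon_{\on}(\infty)$ or $\epsilon_{\rew}(\infty)$ instead; we may assume it is finite. For all large $t$ and all $f\in\F$, we have $D_t\tf\le L+\eta$ by \eqref{eq:errors} and $D_t(f-\tf)\le\eta$ by uniformity. This is \eqref{eq:burnin}, and $\limsup_T\AIG(\pi,T)\le L$ follows as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
In both examples there is a single context and every moment is its own counterpart. The actions are $0$ and $1$. The expert always plays $0$ and the learner always plays $1$.

First take one state and $r(a)=-a$, so that the AIG is $1$ and $Q^{\pi^E}_{t,T}=r$. Let the reward and on-$Q$ classes, observable or not, all be $\{\lambda r:|\lambda|\le1\}$. Then $H=1$, $\epsilon_{\on}(t)=\frac12$ and $\epsilon_{\rew}(t)=1$, so \eqref{eq:on} and \eqref{eq:rew} are equalities.

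Next let action $a$ in the start state pay $-a$ and lead to an absorbing state $x_a$, in which every action pays $-a$. The AIG is again $1$. Every policy $\nu$ has $Q^\nu_{t,T}=(T-t+1)r$, so we may take $\tF_Q=\{\lambda r:|\lambda|\le T\}$ and $\delta_{\off}=0$. Then $\epsilon_{\off}(1)=\frac12$ and $\epsilon_{\off}(t)=0$ for $t>1$. Thus $\Sigma_{\off}(\infty)=\frac12$ and \eqref{eq:off} is an equality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
\textbf{(a)} Take one state, actions $\pm1$, a uniform context $c\in\{\pm1\}$ and $r=ac$. The expert plays $c$ and the learner plays uniformly, so the AIG is $1$. Let $\F_r=\{\lambda ac:|\lambda|\le1\}$ and $\tF_r=\{\lambda a:|\lambda|\le1\}$. For each fixed $c$, every member of $\F_r$ equals a member of $\tF_r$. However, $\E[a_t]=0$ under both policies, so $\epsilon_{\rew}(t)=0$.

\medskip
\noindent\textbf{(b)} Take actions $\pm1$, states $s_t\in\{\pm1\}$ drawn uniformly and independently of the past, and $r=as$. The expert plays $s_t$ and the learner plays uniformly, so the AIG is $1$. Let $\F_r=\{\lambda r:|\lambda|\le1\}$ and $\tF_r=\{0\}$, so that $\epsilon_{\rew}(t)=0$. For each fixed $a$ we have $\E[as_t]=0$ under every policy, so \eqref{eq:printed} holds.

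\medskip
\noindent\textbf{(c)} Take a single context and actions $0$ and $1$, and let the state be the list of past actions. The reward is $-a_t$ at step $2t$ and zero at odd steps. The expert always plays $0$ and the learner always plays $1$, so the AIG tends to $\frac12$. Let $q_k$ be the expert's $Q$-function with $k$ steps to go. Then $q_k(s_t,0)-q_k(s_t,1)$ equals $1$ if $t<k$ and $0$ otherwise. At horizon $T$ use the convex hull of $\pm q_1,\dots,\pm q_T$, and let $\F_{Q_E}$ be the union of these classes, so that $H=1$. Let $\tF_{Q_E}$ consist of the functions $\tf(h_t,a)=f(s_t,0)$ for $f\in\F_{Q_E}$. Each $f$ involves finitely many $q_k$, so it equals $\tf$ for all large $t$ and Assumption \ref{asmp:id} holds for this class. No $\tf$ depends on the action, so $\epsilon_{\on}(t)=0$.
\end{proof}

\end{document}
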